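# Strong convergence for variational inequality and fixed point problems with set-valued, upper hemicontinuous pseudomonotone operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Nwawuru, Echezona and Okeke approximate in norm a common solution of a variational inequality and a demicontractive fixed point problem in a real Hilbert space, for a monotone Lipschitz continuous operator. We reach the same limit for a set-valued pseudomonotone operator that has nonempty convex weakly compact values and is upper hemicontinuous on an open set containing the feasible set, provided a common solution exists. The operator need not be paramonotone, bounded on bounded sets, or continuous in any stronger sense. The fixed point mapping may be demicontractive, with an unknown constant and the demiclosedness property, or a hemicontinuous pseudocontraction. We use a new inertial viscosity iteration with vanishing stepsizes and no line search. Each step needs one projection and only the direction of one arbitrary value of the operator. We also show that if upper hemicontinuity is dropped, no deterministic method based on operator values converges for all pseudomonotone problems, even in the plane.

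**Keywords** Variational inequality · Set-valued pseudomonotone operator · Hemicontinuity · Demicontractive mapping · Viscosity iteration · Hilbert spaces

**Mathematics Subject Classification** 47H04 · 47H09 · 47J20 · 47J25 · 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A$ be a possibly set-valued operator and let $T:H\to H$. We consider the problem

$$\text{find } x\in C \text{ and } a\in Ax \text{ such that } Tx=x \text{ and } \langle a,y-x\rangle\ge 0\quad \forall y\in C. \tag{1.1}$$

It combines two problems.

1. The fixed point problem, whose solution set is $F(T)=\{x\in H:Tx=x\}$.
2. The variational inequality, whose solution set is
$$VI(C,A)=\{x\in C:\ \exists a\in Ax,\ \langle a,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Its dual, or Minty, form has the solution set
$$M(C,A)=\{x\in C:\ \langle b,y-x\rangle\ge0\ \ \forall y\in C,\ \forall b\in Ay\}.$$

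For single-valued, monotone and Lipschitz continuous $A$, the basic explicit scheme is the extragradient method of Korpelevich [16]. Censor, Gibali and Reich [9] replaced its second projection by a projection onto a half-space:

$$\begin{cases} y_n=P_C(w_n-\lambda_nAw_n),\\ T_n=\{w\in H:\langle w_n-\lambda_nAw_n-y_n,w-y_n\rangle\le0\},\\ z_n=P_{T_n}(w_n-\lambda_nAy_n).\end{cases} \tag{1.2}$$

Norm convergence is obtained by adding a Halpern step or Moudafi's viscosity step [21]; see [17, 20, 27]. Nwawuru, Echezona and Okeke [23] combined (1.2), with self-adaptive $\lambda_n$, and

$$\begin{cases} w_n=\alpha_nx_0+(1-\alpha_n)x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\tau_nf(w_n)+(1-\tau_n)q_n.\end{cases} \tag{1.3}$$

Here $f$ is a contraction and $q_n$ is a convex combination of $z_n$ and $Tz_n$. Their Theorem 4.5 asserts strong convergence to the point $q=P_\Gamma f(q)$, where $\Gamma=VI(C,A)\cap F(T)\neq\emptyset$. It assumes that $A$ is monotone and Lipschitz continuous, that $T$ is demicontractive with the demiclosedness property, and that $\theta_n\|x_n-x_{n-1}\|/\tau_n^2\to0$. Its proof also ties the weight of $Tz_n$ to the demicontractivity constant.

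The assumptions on $A$ have been relaxed in several ways. Vuong [28] treated pseudomonotone Lipschitz operators that are sequentially weakly continuous. Vuong and Shehu [29] used a line search to replace the Lipschitz condition by uniform continuity on bounded sets. Liu and Yang [19] proved weak convergence for quasimonotone operators. Among recent non-Lipschitz results, Peng, Luo and Adamu [25] obtain weak convergence, and Wang, Liu and Yang [30] obtain strong convergence under an additional condition on the operator. Ou, Themelis and Latafat [24] avoid line searches for locally Lipschitz monotone operators on $\mathbb R^n$.

For discontinuous *monotone* operators, and without a fixed point constraint, iterative regularization gives norm convergence, usually under boundedness or growth conditions [3, 7, 22]. Direct subgradient methods use paramonotonicity [5] or converge weakly in the mean [6]. See [10] for a recent strongly convergent method aimed at avoiding projections.

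For set-valued *pseudomonotone* operators, Anh, Thang and Thach [1] proved strong convergence under a Lipschitz condition. In $\mathbb R^n$, monotonicity can be replaced by $M(C,A)\ne\emptyset$. Konnov [15] does this for upper semicontinuous operators, using an inner loop. Burachik and Díaz Millán [8] do it for operators that are both inner and outer semicontinuous.

**Remark 1.1** The existence theory needs much less than the infinite-dimensional algorithms above. For bounded $C$, it suffices that $A$ be pseudomonotone, have nonempty convex weakly compact values, and be weakly upper semicontinuous along line segments [32]. Such an operator may jump, and it may be unbounded on bounded sets. Then $Aw_n$ need not predict $Ay_n$ in (1.2), however short the step. Moreover, the averaging argument used for monotone operators is unavailable under pseudomonotonicity.

We prove strong convergence under these existence-type hypotheses, imposed on an open set containing $C$. We have not found such a result in the literature, even for $T=I$. Our contributions are as follows.

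(a) Theorem 4.6 gives strong convergence to $q=P_\Gamma f(q)$, whenever $\Gamma\neq\emptyset$, for the class of operators just described. This class contains the operators of [23], and every maximal monotone operator whose domain contains $C$ in its interior.

(b) The theorem also covers two further classes on an open set containing $C$, with solutions understood in the Minty sense. One consists of all monotone operators, with no continuity at all. The other consists of the single-valued hemicontinuous quasimonotone operators whose zeros in $C$ are Minty solutions.

(c) The demicontractivity constant of $T$ is not used by the algorithm, and hemicontinuous pseudocontractions are also allowed. The inertial parameters may be any numbers in $[0,\theta]$ with $\theta<1$. No condition involving $\|x_n-x_{n-1}\|$ is imposed.

(d) The main tool is a lower bound on the angle between the values of $A$ and the direction from a suitable fixed feasible point. It holds along sequences converging weakly to a non-solution (Lemma 4.1), and it replaces all estimates based on continuity.

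(e) Upper hemicontinuity cannot be omitted in (a), for any deterministic method based on operator values (Proposition 5.3).

The iteration differs from (1.2)–(1.3), and its stepsizes tend to zero. We claim no convergence rate and no gain in speed on Lipschitz problems.

Several ingredients have antecedents. Normalized steps and angle estimates are standard in quasiconvex minimization [14]. Lemma 4.1 adapts the uniform boundedness proof that monotone operators are locally bounded [11]; see [13] for related regularity properties of pseudomonotone operators. Coupling iterates to a moving centre appears in heavy anchor dynamics [12] and in elastic averaging [33]. The weights that absorb the inertia are those of Attouch and Cabot [2]. Grouping iterations into blocks of equal total stepsize comes from stochastic approximation [18].

Section 2 contains definitions and auxiliary facts. Section 3 states the assumptions and the algorithm, and Section 4 proves convergence. Section 5 gives examples and the impossibility result, and Section 6 concludes.

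## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. For $a\in H$ we put $\hat a=a/\|a\|$ if $a\ne0$, and $\hat 0=0$.

**Definition 2.1** Let $\Omega\subseteq H$ be open and let $A:\Omega\to2^H$ have nonempty values. In (1)–(3) the condition is required for all $x,y\in\Omega$, $a\in Ax$ and $b\in Ay$. The operator $A$ is called

(1) *monotone* if $\langle b-a,y-x\rangle\ge0$;

(2) *pseudomonotone* if $\langle a,y-x\rangle\ge0$ implies $\langle b,y-x\rangle\ge0$;

(3) *quasimonotone* if $\langle a,y-x\rangle>0$ implies $\langle b,y-x\rangle\ge0$;

(4) *upper hemicontinuous* if, for all $x\in\Omega$ and $v,h\in H$,
$$\limsup_{t\downarrow0}\ \sup_{a\in A(x+tv)}\langle a,h\rangle\le\sup_{a\in Ax}\langle a,h\rangle .$$

A mapping $T:H\to H$ is called

(5) *$\sigma$-demicontractive*, where $\sigma\in[0,1)$, if $F(T)\ne\emptyset$ and
$$\langle x-Tx,x-p\rangle\ge\tfrac{1-\sigma}{2}\|x-Tx\|^2\quad\forall x\in H,\ p\in F(T); \tag{2.1}$$

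(6) *pseudocontractive* if $I-T$ is monotone.

We say that $T$ has the *demiclosedness property* if $\xi_j\rightharpoonup u$ and $\xi_j-T\xi_j\to0$ imply $Tu=u$.

**Remark 2.2** Clearly (1) implies (2), and (2) implies (3). For single-valued $A$, condition (4) is ordinary hemicontinuity, that is, weak continuity along lines. Exchanging $x$ and $y$ in (2) and taking the contrapositive shows that a pseudomonotone operator satisfies

$$\langle a,y-x\rangle>0\ \Longrightarrow\ \langle b,y-x\rangle>0\qquad(a\in Ax,\ b\in Ay). \tag{2.2}$$

The metric projection onto a nonempty closed convex set $X$ is nonexpansive and satisfies

$$\langle P_Xx-x,\,P_Xx-p\rangle\le0\quad\forall x\in H,\ p\in X. \tag{2.3}$$

The set $M(C,A)$ is closed and convex, being the intersection of $C$ with closed half-spaces. The next lemma is classical. We include its short proof.

**Lemma 2.3** *Let $\Omega\supseteq C$ be open and let $A$ have nonempty values on $\Omega$.*

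*(a) If $A$ is pseudomonotone, then $VI(C,A)\subseteq M(C,A)$. If $A$ is upper hemicontinuous with convex weakly compact values, then $M(C,A)\subseteq VI(C,A)$.*

*(b) Let $A$ be monotone, and let $\bar A$ be a maximal monotone extension of $A$. Then $\bar A$ is upper hemicontinuous on $\Omega$, has nonempty convex weakly compact values there, and $M(C,A)=M(C,\bar A)=VI(C,\bar A)$.*

*Proof* (a) The first inclusion follows from the definition. For the second, let $x\in M(C,A)$ and $y\in C$. For $0<t\le1$, every $b\in A(x+t(y-x))$ satisfies $\langle b,y-x\rangle\ge0$. Hence $\max_{a\in Ax}\langle a,y-x\rangle\ge0$. Since $Ax$ is convex and weakly compact, the minimax theorem [26] yields one $a\in Ax$ that works for all $y\in C$.

(b) A maximal monotone operator has closed convex values and is locally bounded on the interior of its domain. Its graph is sequentially closed in the norm $\times$ weak topology [4, Chaps. 20, 21]. These facts give the stated properties of $\bar A$, and then (a) gives $M(C,\bar A)=VI(C,\bar A)$.

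Obviously $M(C,\bar A)\subseteq M(C,A)$. Suppose that $u\in C\setminus M(C,\bar A)$, so that $\langle\bar a,u-y\rangle>0$ for some $y\in C$ and $\bar a\in\bar Ay$. For $p=(u+y)/2$ and $a\in Ap$ we have
$$\langle a,u-p\rangle=\langle a,p-y\rangle\ge\langle\bar a,p-y\rangle>0.$$
Thus $u\notin M(C,A)$. □

**Lemma 2.4** [31] *Let $r_k\ge0$ satisfy $r_{k+1}\le(1-\zeta_k)r_k+\zeta_k\chi_k$, where $\zeta_k\in(0,1)$, $\sum_k\zeta_k=\infty$ and $\limsup_k\chi_k\le0$. Then $r_k\to0$.*

The convergence proof uses the operators only through the following property.

**Definition 2.5** Let $S\subseteq X\subseteq H$ be closed convex sets, and let $B$ have nonempty values on $X$. The triple $(X,B,S)$ has the *angle property* if the following two conditions hold.

(P1) $\langle b,x-p\rangle\ge0$ for all $x\in X$, $b\in Bx$ and $p\in S$.

(P2) For each $u\in X\setminus S$ there is $p\in X$ such that
$$\liminf_{j\to\infty}\,\langle\hat b_j,\xi_j-p\rangle>0$$
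whenever $\xi_j\in X$, $\xi_j\rightharpoonup u$ and $b_j\in B\xi_j$.

## 3 The proposed algorithm

**Assumption 3.1** The data satisfy the following conditions.

(1) $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\Omega\supseteq C$ is open.

(2) $A:\Omega\to2^H$ has nonempty values and satisfies one of the following.

- (A1) $A$ is pseudomonotone and upper hemicontinuous, with convex weakly compact values.
- (A2) $A$ is monotone.
- (A3) $A$ is single-valued, quasimonotone and hemicontinuous, and every zero of $A$ in $C$ belongs to $M(C,A)$.

(3) $T:H\to H$ satisfies one of the following.

- (T1) $T$ is $\sigma$-demicontractive for some $\sigma\in[0,1)$ and has the demiclosedness property.
- (T2) $T$ is a hemicontinuous pseudocontraction.

(4) $f:H\to H$ is a contraction with constant $\rho\in[0,1)$.

(5) $\Gamma:=M(C,A)\cap F(T)\ne\emptyset$.

Under (A1), Lemma 2.3 shows that $\Gamma$ is exactly the solution set of (1.1).

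**Assumption 3.2** The control sequences satisfy the following conditions.

(a) $\tau_n>0$ and $\sum_n\tau_n=\infty$.

(b) $\lambda_n>0$, $\tau_n/\lambda_n\to0$ and $\lambda_n^2/\tau_n\to0$.

(c) $0\le\theta_n\le\theta<1$.

**Algorithm 3.3**

**Step 0.** Choose $x_0,x_1,z_0,z_1\in H$ and $y_0,y_1\in C$. Set $n=1$.

**Step 1.** Take any $a_n\in Ay_n$. Put $b_n=z_n-Tz_n$ and
$$w_n=x_n+\theta_n(x_n-x_{n-1}).$$

**Step 2.** Update the two predictors:
$$\begin{cases} y_{n+1}=P_C\big(y_n+\theta_n(y_n-y_{n-1})-\lambda_n(\hat a_n+y_n-w_n)\big),\\ z_{n+1}=z_n+\theta_n(z_n-z_{n-1})-\lambda_n(\hat b_n+z_n-w_n).\end{cases} \tag{3.1}$$

**Step 3.** Compute
$$x_{n+1}=\tau_nf(w_n)+\lambda_n(y_n+z_n)+(1-\tau_n-2\lambda_n)w_n. \tag{3.2}$$

Replace $n$ by $n+1$ and return to Step 1.

**Remark 3.4**

(i) Condition (b) forces $\lambda_n\to0$ and $\tau_n\to0$, and with (a) it gives $\sum_n\lambda_n=\infty$. For any positive $\tau_n\to0$ with $\sum_n\tau_n=\infty$, one may take $\lambda_n=\tau_n^{2/3}$. No constant of $A$, $T$ or $f$ is needed.

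(ii) If $w_n$ is frozen at $w$, a rest point of the first line of (3.1) satisfies $y=P_C(w-\hat a)$ with $a\in Ay$. This is an implicit, normalized form of the predictor in (1.2). We carry the predictor from one iteration to the next, instead of recomputing it from $w_n$.

(iii) The operator $A$ is evaluated once per iteration, and only at points of $C$.

## 4 Convergence analysis

Assumptions 3.1 and 3.2 are in force throughout this section. We first establish the angle property.

**Lemma 4.1** *The triple $(C,A,M(C,A))$ has the angle property.*

*Proof* Condition (P1) is the definition of $M(C,A)$. By Lemma 2.3(b), case (A2) follows from case (A1) applied to $\bar A$. So assume (A1) or (A3).

Let $u\in C\setminus M(C,A)$. Choose $y\in C$ and $a\in Ay$ with $\langle a,u-y\rangle>0$. We claim that some $p\in C$ satisfies

$$\min_{c\in Ap}\langle c,u-p\rangle>0. \tag{4.1}$$

Under (A3), take $p=y$. Under (A1), take $p=(u+y)/2$. Then $\langle a,p-y\rangle>0$, so (2.2) gives $\langle c,u-p\rangle=\langle c,p-y\rangle>0$ for every $c\in Ap$. The minimum is attained because $Ap$ is weakly compact.

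Let $\xi_j\in C$, $\xi_j\rightharpoonup u$ and $b_j\in A\xi_j$. Fix $c\in Ap$. For large $j$ we have $\langle c,\xi_j-p\rangle>0$, and so $\xi_j\notin M(C,A)$. In both cases a point $\xi\in C$ with $0\in A\xi$ belongs to $M(C,A)$. Therefore $\|\hat b_j\|=1$ for large $j$. Put $r_j=\langle\hat b_j,\xi_j-p\rangle$. By quasimonotonicity, $r_j\ge0$ for large $j$.

Fix $v\in H$, and apply upper hemicontinuity at $p$ with $h=p-u$ and with $h=v$. For small $t>0$ and $c\in A(p+tv)$, the numbers $\langle c,u-p\rangle$ are bounded below by a positive constant, by (4.1). The numbers $\langle c,v\rangle$ are bounded above. Hence there are $t_v>0$ and $c_v\in A(p+t_vv)$ with
$$\langle c_v,u-p-t_vv\rangle>0 .$$
By weak convergence, this inequality persists with $\xi_j$ in place of $u$ for large $j$. Quasimonotonicity then gives $\langle b_j,\xi_j-p-t_vv\rangle\ge0$, that is,

$$\langle\hat b_j,v\rangle\le r_j/t_v\qquad\text{for all } j\ge j(v). \tag{4.2}$$

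Suppose that $r_j\to0$ along a subsequence. Along it, put $g_j=\hat b_j/(r_j+1/j)$ for large $j$. By (4.2), applied to $v$ and to $-v$, the sequence $\langle g_j,v\rangle$ is bounded for every $v\in H$. The uniform boundedness principle shows that $\{g_j\}$ is bounded. But $\|g_j\|=1/(r_j+1/j)\to\infty$, a contradiction. Thus $\liminf_j r_j>0$. □

**Lemma 4.2** *The set $F(T)$ is closed and convex, and $(H,I-T,F(T))$ has the angle property.*

*Proof* Under (T2), the operator $I-T$ satisfies (A1) on $H$. Lemma 2.3 gives $M(H,I-T)=VI(H,I-T)=F(T)$, and the proof of Lemma 4.1 applies with $C=\Omega=H$.

Under (T1), $F(T)$ is the set of all $p$ that satisfy the inequality in (2.1) for every $x$; to see that such a $p$ is fixed, take $x=p$. Hence $F(T)$ is closed and convex, and (P1) holds.

Let $u\notin F(T)$, and fix any $p\in F(T)$. If $\xi_j\rightharpoonup u$ and $b_j=\xi_j-T\xi_j$, the demiclosedness property gives $\liminf_j\|b_j\|>0$. By (2.1), $\langle\hat b_j,\xi_j-p\rangle\ge\frac{1-\sigma}2\|b_j\|$. This proves (P2). □

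Thus $\Gamma$ is nonempty, closed and convex. The contraction $P_\Gamma f$ has a unique fixed point $q$, and by (2.3),

$$\langle f(q)-q,u-q\rangle\le0\quad\forall u\in\Gamma. \tag{4.3}$$

We treat the two predictors together by writing

$$(C_1,S_1,y_n^1,d_n^1)=(C,M(C,A),y_n,\hat a_n),\qquad (C_2,S_2,y_n^2,d_n^2)=(H,F(T),z_n,\hat b_n).$$

For $i=1,2$ put
$$v_n^i=y_n^i+\theta_n(y_n^i-y_{n-1}^i),\qquad g_n^i=d_n^i+y_n^i-w_n,$$
and let
$$g_n^0=\sum_{i=1}^2(y_n^i-w_n)+\frac{\tau_n}{\lambda_n}\big(f(w_n)-w_n\big).$$
The algorithm then reads

$$y_{n+1}^i=P_{C_i}(v_n^i-\lambda_ng_n^i),\qquad x_{n+1}=w_n+\lambda_ng_n^0. \tag{4.4}$$

In the Hilbert space $H^3$, let $Z_n=(x_n,y_n^1,y_n^2)$, $W_n=(w_n,v_n^1,v_n^2)$ and $\delta_n=\|Z_n-Z_{n-1}\|$. To absorb the inertia, define

$$c_n=\sum_{k\ge n}\prod_{j=n}^k\theta_j,\qquad t_n=1+c_{n+1},\qquad \bar Z_n=(\bar x_n,\bar y_n^1,\bar y_n^2)=Z_n+c_n(Z_n-Z_{n-1}).$$

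Then $0\le c_n\le\theta/(1-\theta)$, $1\le t_n\le1/(1-\theta)$ and $c_n=\theta_nt_n$. Consequently

$$\bar Z_{n+1}-\bar Z_n=t_n(Z_{n+1}-Z_n)-c_n(Z_n-Z_{n-1})=t_n(Z_{n+1}-W_n). \tag{4.5}$$

Finally, set
$$U_n=\|\bar Z_n-(q,q,q)\|^2,\qquad D_n=\sum_{i=1}^2\|y_n^i-w_n\|^2,$$
$$E_n=\delta_n^2+\lambda_n^2(1+U_n),\qquad h_n=\langle f(q)-q,w_n-q\rangle .$$

The letter $K$ denotes positive constants, independent of the iteration index, whose value may change from line to line. We consider only $n$ so large that $\lambda_n^2\le\tau_n\le\lambda_n\le1$. Note that $Z_n$, $W_n$ and $\bar Z_n$ lie within distance $K\delta_n$ of one another.

**Lemma 4.3** *Let $\kappa=(1+\theta)/2$. For all large $n$, for $i=1,2$ and for all $p\in C_i$,*

$$\delta_{n+1}\le\kappa\delta_n+K\lambda_n\sqrt{1+U_n}, \tag{4.6}$$

$$\|\bar y_{n+1}^i-p\|^2\le\|\bar y_n^i-p\|^2-2t_n\lambda_n\langle g_n^i,y_n^i-p\rangle+KE_n, \tag{4.7}$$

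$$\|\bar x_{n+1}-q\|^2\le\|\bar x_n-q\|^2+2t_n\lambda_n\langle g_n^0,w_n-q\rangle+KE_n. \tag{4.8}$$

*Proof* Since $\|d_n^i\|\le1$, $\tau_n\le\lambda_n$ and $f$ is Lipschitz continuous,

$$\|g_n^i\|\le K\big(\sqrt{1+U_n}+\delta_n\big),\qquad i=0,1,2. \tag{4.9}$$

Because $y_n^i\in C_i$ and $P_{C_i}$ is nonexpansive, (4.4) gives
$$\|y_{n+1}^i-y_n^i\|\le\theta\|y_n^i-y_{n-1}^i\|+\lambda_n\|g_n^i\|.$$
The same estimate holds for $x_n$, with $g_n^0$ in place of $g_n^i$. Minkowski's inequality and (4.9) yield
$$\delta_{n+1}\le(\theta+K\lambda_n)\delta_n+K\lambda_n\sqrt{1+U_n}.$$
Since $\lambda_n\to0$, this proves (4.6). It follows that each of

$$\delta_n,\qquad\delta_{n+1},\qquad\lambda_n\|g_n^i\|,\qquad\|Z_{n+1}-W_n\|,\qquad\|Z_{n+1}-\bar Z_n\| \tag{4.10}$$

is at most $K\sqrt{E_n}$.

By (4.5) and (4.10),
$$\begin{aligned}\|\bar y_{n+1}^i-p\|^2&=\|\bar y_n^i-p\|^2+2t_n\langle y_{n+1}^i-v_n^i,\bar y_n^i-p\rangle+t_n^2\|y_{n+1}^i-v_n^i\|^2\\ &\le\|\bar y_n^i-p\|^2+2t_n\langle y_{n+1}^i-v_n^i,y_{n+1}^i-p\rangle+KE_n.\end{aligned}$$
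By (2.3), (4.4) and (4.10),
$$\langle y_{n+1}^i-v_n^i,y_{n+1}^i-p\rangle\le-\lambda_n\langle g_n^i,y_{n+1}^i-p\rangle\le-\lambda_n\langle g_n^i,y_n^i-p\rangle+KE_n.$$
This proves (4.7).

For (4.8), expand the square using $\bar x_{n+1}=\bar x_n+t_n\lambda_ng_n^0$. Replacing $\bar x_n$ by $w_n$ in the inner product costs at most $K\lambda_n\|g_n^0\|\delta_n\le KE_n$. □

**Lemma 4.4** *There are $N\ge1$ and $\gamma>0$ such that $V_n=U_n+N\delta_n^2$ satisfies, for all large $n$,*

$$V_{n+1}\le(1-\gamma\tau_n)V_n-(\delta_n^2+\lambda_nD_n)+2t_n\tau_nh_n+K\lambda_n^2. \tag{4.11}$$

*Moreover, $\{V_n\}$ is bounded, $\delta_n\to0$, and for all large $j$ and all $l\ge j$,*

$$\|Z_l-Z_j\|\le K\Big(\delta_j+\sum_{n=j}^{l-1}\lambda_n\Big). \tag{4.12}$$

*Proof* Add (4.8) and the two inequalities (4.7) with $p=q$. By (P1), $\langle d_n^i,y_n^i-q\rangle\ge0$. The coupling terms combine as
$$-\langle y_n^i-w_n,y_n^i-q\rangle+\langle y_n^i-w_n,w_n-q\rangle=-\|y_n^i-w_n\|^2 .$$
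Since $f$ is a contraction,
$$\langle f(w_n)-w_n,w_n-q\rangle\le-(1-\rho)\|w_n-q\|^2+h_n.$$
Using $t_n\ge1$, we obtain a constant $K_0$ such that

$$U_{n+1}\le U_n-2\lambda_nD_n-2(1-\rho)\tau_n\|w_n-q\|^2+2t_n\tau_nh_n+K_0E_n. \tag{4.13}$$

By (4.6) and the convexity of the square, $\delta_{n+1}^2\le\kappa\delta_n^2+K\lambda_n^2(1+U_n)$. Multiply this by $N=(K_0+2)/(1-\kappa)$ and add it to (4.13):

$$V_{n+1}\le V_n-2\delta_n^2-2\lambda_nD_n-2(1-\rho)\tau_n\|w_n-q\|^2+2t_n\tau_nh_n+K\lambda_n^2(1+V_n). \tag{4.14}$$

The triangle inequality gives a constant $K_1$ with $V_n\le K_1(\delta_n^2+D_n+\|w_n-q\|^2)$. Put $\gamma=(1-\rho)/(2K_1)$. Since $\tau_n\le\lambda_n\le1$,
$$\delta_n^2+\lambda_nD_n+2(1-\rho)\tau_n\|w_n-q\|^2\ge2\gamma\tau_nV_n .$$
Also $K\lambda_n^2\le\gamma\tau_n$ for large $n$. Substituting both estimates into (4.14) proves (4.11).

Next, $2t_nh_n\le K\sqrt{V_n}\le\frac\gamma2V_n+K$. Hence $V_{n+1}\le(1-\frac\gamma2\tau_n)V_n+K\tau_n$ for large $n$, and $\{V_n\}$ is bounded by induction.

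Now (4.6) becomes $\delta_{n+1}\le\kappa\delta_n+K\lambda_n$, so $\delta_n\to0$. Summing this inequality gives
$$(1-\kappa)\sum_{n=j}^l\delta_n\le\delta_j+K\sum_{n=j}^{l-1}\lambda_n,$$
which implies (4.12). □

In particular, $\{Z_n\}$, $\{W_n\}$, $\{\bar Z_n\}$ and $\{h_n\}$ are bounded.

Choose $m_1$ so large that all the preceding estimates hold for $n\ge m_1$. Let $m_{k+1}$ be the least integer with $\sum_{n=m_k}^{m_{k+1}-1}\lambda_n\ge1$. Put
$$I_k=\{m_k,\dots,m_{k+1}-1\},\qquad J_k=I_k\cup\{m_{k+1}\},$$
$$s_k=\sum_{n\in I_k}\tau_n,\qquad \Delta_k=\sum_{n\in I_k}(\delta_n^2+\lambda_nD_n).$$
Then $1\le\sum_{n\in I_k}\lambda_n\le2$. Assumption 3.2 gives $s_k\to0$ and $\sum_ks_k=\infty$.

**Lemma 4.5** *If $\Delta_k\to0$ along a subsequence, then $\limsup_k\max_{n\in I_k}h_n\le0$ along that subsequence.*

*Proof* All limits are taken along the subsequence. Put $u_k=w_{m_k}$.

*Step 1: the centre is almost constant on a block.* For $n\in J_k$, (4.4), (4.5) and the Cauchy–Schwarz inequality give
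$$\|\bar x_n-\bar x_{m_k}\|\le K\sum_{l\in I_k}\big(\lambda_l\sqrt{D_l}+\tau_l\big)\le K\big(\sqrt{\Delta_k}+s_k\big).$$
Since $\delta_n\to0$, we obtain

$$\max_{n\in J_k}\|w_n-u_k\|\to0. \tag{4.15}$$

*Step 2: the predictors stay near the centre.* Let $\Lambda_n=\sum_{l<n}\lambda_l$. Fix $\varepsilon\in(0,1)$, and take $k$ so large that $\lambda_j\le\varepsilon$ for $j\in I_k$.

Given $n\in J_k$, consider the indices $j\in I_k$ for which $[\Lambda_j,\Lambda_{j+1}]$ meets $[\Lambda_n-\varepsilon,\Lambda_n+\varepsilon]$. Their weights $\lambda_j$ add up to at least $\varepsilon$, and each of them satisfies $|\Lambda_j-\Lambda_n|\le2\varepsilon$. Hence one of them has $D_j\le\Delta_k/\varepsilon$. For this $j$, (4.12) gives
$$\|y_n^i-u_k\|\le K\big(\delta_{\min\{j,n\}}+2\varepsilon\big)+\sqrt{\Delta_k/\varepsilon}+\|w_j-u_k\| .$$
Letting first $k\to\infty$ and then $\varepsilon\to0$, we conclude that

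$$\max_{n\in J_k}\|y_n^i-u_k\|\to0,\qquad i=1,2. \tag{4.16}$$

*Step 3: weak limits of $u_k$ lie in $\Gamma$.* Pass to a further subsequence along which $\max_{n\in I_k}h_n$ tends to its upper limit and $u_k\rightharpoonup u$. By (4.16), $u\in C_i$ for $i=1,2$.

Suppose that $u\notin S_i$ for some $i$. Let $p\in C_i$ be the point given by (P2), through Lemma 4.1 or Lemma 4.2. Choose $n_k\in I_k$ minimizing $\langle d_n^i,y_n^i-p\rangle$ over $I_k$. By (4.16), $y_{n_k}^i\rightharpoonup u$. So (P2) gives $\eta>0$ such that, for large $k$,
$$\langle d_n^i,y_n^i-p\rangle\ge\eta\qquad\forall n\in I_k.$$
By (4.15) and (4.16), $\max_{n\in I_k}\|y_n^i-w_n\|\to0$. Therefore $\langle g_n^i,y_n^i-p\rangle\ge\eta/2$ for all $n\in I_k$ and all large $k$. Summing (4.7) over $I_k$, we find

$$\|\bar y_{m_{k+1}}^i-p\|^2\le\|\bar y_{m_k}^i-p\|^2-\eta+K\sum_{n\in I_k}E_n. \tag{4.17}$$

Here $\sum_{n\in I_k}E_n\le\Delta_k+Ks_k\to0$. On the other hand, (4.16) and $\delta_n\to0$ give $\|\bar y_{m_{k+1}}^i-\bar y_{m_k}^i\|\to0$, and these points are bounded. So (4.17) forces $\eta\le0$, a contradiction.

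Thus $u\in S_1\cap S_2=\Gamma$. By (4.15) and (4.3),
$$\max_{n\in I_k}h_n\to\langle f(q)-q,u-q\rangle\le0.\qquad\square$$

We can now prove the main result.

**Theorem 4.6** *Let Assumptions 3.1 and 3.2 hold. For all starting points and all choices of $a_n\in Ay_n$, the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ generated by Algorithm 3.3 converge strongly to the unique point $q$ satisfying $q=P_\Gamma f(q)$. Moreover:*

*(i) under (A1), $\Gamma=VI(C,A)\cap F(T)$;*

*(ii) under (A2), $\Gamma=VI(C,\bar A)\cap F(T)$ for every maximal monotone extension $\bar A$ of $A$;*

*(iii) under (A3), $\Gamma\subseteq VI(C,A)\cap F(T)$.*

*Proof* Statements (i)–(iii) follow from Lemma 2.3.

By (4.11) and boundedness, $V_{n+1}\le V_n+K\tau_n$. Hence

$$V_{m_{k+1}}-Ks_k\le V_n\le V_{m_k}+Ks_k\qquad\forall n\in I_k. \tag{4.18}$$

Let $h_k^*=\max\{0,\max_{n\in I_k}h_n\}$. Sum (4.11) over $I_k$, and use the left inequality of (4.18) in the term $\gamma\sum_{n\in I_k}\tau_nV_n$. This gives

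$$(1+\gamma s_k)V_{m_{k+1}}\le V_{m_k}+s_k\chi_k, \tag{4.19}$$

where
$$\chi_k=K\Big(h_k^*+s_k+\max_{n\in I_k}\frac{\lambda_n^2}{\tau_n}\Big)-\frac{\Delta_k}{s_k}.$$

We claim that $\limsup_k\chi_k\le0$. Otherwise $\chi_k\ge\varepsilon>0$ along a subsequence. The bracket is bounded, so $\Delta_k\le Ks_k\to0$ along this subsequence. Lemma 4.5 then gives $h_k^*\to0$ along it. Hence the bracket tends to zero, which contradicts $\chi_k\ge\varepsilon$.

With $\zeta_k=\gamma s_k/(1+\gamma s_k)$, inequality (4.19) reads
$$V_{m_{k+1}}\le(1-\zeta_k)V_{m_k}+\zeta_k\,\chi_k/\gamma .$$
Since $\sum_k\zeta_k=\infty$, Lemma 2.4 yields $V_{m_k}\to0$. By (4.18), $V_n\to0$. Thus $\bar Z_n\to(q,q,q)$ and $\delta_n\to0$, and so $Z_n\to(q,q,q)$. □

**Remark 4.7**

(i) A monotone Lipschitz continuous operator on $H$ satisfies (A1). So Theorem 4.6 applies to every problem admitted in [23, Theorem 4.5] and produces the same limit. None of the proofs above relies on [23].

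(ii) Lemmas 4.3–4.5 and the convergence argument use $A$ only through the angle property, and $\Omega$ serves only to verify it. If $A$ is given on $C$ alone, convergence to $q=P_\Gamma f(q)$ still holds in the two cases below. In both, let $\langle a,u-y\rangle>0$ with $y\in C$ and $a\in Ay$, let $\xi_j\rightharpoonup u$ in $C$, and let $b_j\in A\xi_j$. We check (P2) with $p=y$.

- Suppose that $A$ is monotone and bounded on bounded subsets of $C$. Then $\{b_j\}$ is bounded, and $\langle b_j,\xi_j-y\rangle\ge\langle a,\xi_j-y\rangle\to\langle a,u-y\rangle>0$.
- Suppose that $A$ is single-valued, pseudomonotone and sequentially weakly continuous on $C$. Put $m=(u+y)/2$. By (2.2), $\langle Am,u-m\rangle>0$ and $\langle Au,u-y\rangle>0$. Hence $\langle b_j,\xi_j-m\rangle>0$ for large $j$. Since $b_j\rightharpoonup Au$, the sequence $\{b_j\}$ is bounded and $\liminf_j\langle b_j,\xi_j-y\rangle\ge\frac12\langle Au,u-y\rangle>0$.

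## 5 Illustrations

The illustrations in this section are analytic. The first two give operators covered by Theorem 4.6 that have no continuous selection.

**Example 5.1** Let $H=\ell_2$, with unit vectors $e_k$, and define
$$\varphi(x)=\sup_{k\ge3}|x_k|+\sum_{k\ge3}x_k^{2k},\qquad Jx=(-x_2,x_1,0,0,\dots),\qquad A=J+\partial\varphi .$$
The function $\varphi$ is finite, convex and lower semicontinuous, hence continuous. So $A$ is maximal monotone with domain $H$, and it satisfies (A1). However:

- No selection of $A$ is hemicontinuous. For $t>0$, every element of $A(\pm te_3)$ has third coordinate $\pm(1+6t^5)$.
- $A$ is unbounded on the unit ball. For $k\ge3$, every element of $Ae_k$ has $k$th coordinate $2k+1$.
- $A$ is not paramonotone. We have $e_2\in Ae_1$, $0\in A0$ and $\langle e_2-0,e_1-0\rangle=0$, but $0\notin Ae_1$.

Take $C=\{x:x_2\ge0\}$. If $x\in VI(C,A)$, testing with $y=0$ gives $\varphi(x)\le0$, so $x_k=0$ for $k\ge3$. The first two coordinates then show that $VI(C,A)=\{se_1:s\ge0\}$. Let $T$ be the projection onto the closed unit ball and let $f\equiv u$. Then Algorithm 3.3 converges in norm to $\min\{1,\max\{0,u_1\}\}\,e_1$.

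**Example 5.2** Let $\varphi:H\to\mathbb R$ be convex and continuous, and let $\psi(x)=\langle c,x\rangle+c_0$. Suppose that $C\subseteq\Omega:=\{\psi>0\}$. On $\Omega$, put
$$r=\varphi/\psi,\qquad Ax=\partial\varphi(x)-r(x)c .$$
For $a\in Ax$, the subgradient inequality gives
$$\langle a,y-x\rangle\le\psi(y)\big(r(y)-r(x)\big).$$
Applying this at both $x$ and $y$ shows that $A$ is pseudomonotone. The remaining parts of (A1) are inherited from $\partial\varphi$. The same inequality and Lemma 2.3 show that $VI(C,A)$ is the set of minimizers of $r$ on $C$.

For $H=\mathbb R$, $\varphi(x)=|x|$ and $\psi(x)=1+x$, the operator jumps at $0$ and equals $1/(1+x)$ for $x>0$. It is therefore neither continuous nor monotone.

Theorem 4.6 needs no continuity in the monotone case. We now show that this does not extend to the pseudomonotone case. By a *deterministic method* we mean a procedure that evaluates $A$ at finitely many points per iteration. It chooses each evaluation point and each iterate as a function of the values received so far.

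**Proposition 5.3** *Let $C=H=\mathbb R^2$ and $T=I$. For every deterministic method there is a single-valued pseudomonotone operator $A$, with $\|Ax\|\le1$ for all $x$, such that $VI(C,A)=M(C,A)$ is a single point and the iterates do not converge to that point.*

*Proof* For $s,t\in\mathbb R$, with $\operatorname{sgn}0=0$, define
$$A_{s,t}x=\begin{cases}\operatorname{sgn}(x_1-s)\,e_1,&x_1\ne s,\\ \operatorname{sgn}(x_2-t)\,e_2,&x_1=s.\end{cases}$$

To check pseudomonotonicity, suppose that $\langle A_{s,t}x,y-x\rangle\ge0$.

- If $x_1\ne s$, then $y_1$ lies on the same side of $s$ as $x_1$, so $A_{s,t}y=A_{s,t}x$.
- If $x_1=s\ne y_1$, then $\langle A_{s,t}y,y-x\rangle=|y_1-s|>0$.
- If $x_1=y_1=s$, the required inequality follows from the monotonicity of $\operatorname{sgn}$.

The only zero of $A_{s,t}$ is $(s,t)$, so $VI(C,A_{s,t})=\{(s,t)\}$. For any other point $p$, the midpoint $y$ of $p$ and $(s,t)$ satisfies $\langle A_{s,t}y,y-p\rangle<0$. Together with Lemma 2.3(a), this gives $M(C,A_{s,t})=\{(s,t)\}$.

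Each finite string of answers from $\{e_1,-e_1\}$ determines at most one next evaluation point of the method. There are countably many such strings. Choose $s$ different from the first coordinates of all the resulting points.

By induction, when the method is run on $A_{s,t}$, it never evaluates the operator on the line $x_1=s$. The answers it receives are therefore independent of $t$. So it produces the same iterates for $t=0$ and for $t=1$, and they cannot converge to both $(s,0)$ and $(s,1)$. □

## 6 Conclusion

The strong convergence conclusion of [23] can be reached without Lipschitz continuity, single-valuedness or monotonicity of the operator, provided a common solution exists. It suffices that the operator be pseudomonotone and upper hemicontinuous, with nonempty convex weakly compact values, on an open set containing the feasible set. For monotone operators on such a set, no continuity is needed if solutions are understood in the Minty sense. For pseudomonotone operators, Proposition 5.3 shows that the continuity assumption cannot simply be removed.

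The method also dispenses with the demicontractivity constant and with the condition linking the inertial parameter to the iterates. Its stepsizes vanish, and we have not addressed rates of convergence.
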